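# The parametric complexity of unlabelled clusterings is maximized at $\Theta(n^{2/3})$ clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) distribution of the multinomial model class is used for encoding clusterings of $n$ points into $k$ non-empty clusters. When the likelihood is maximized for labelled clusters, the parametric complexity is known to peak near $k=n/4$. A clustering has no labels, however, and its likelihood is a sum over $k!$ labellings. We ask where the parametric complexity peaks when this sum is maximized instead. Our main result is that every maximum point lies between two constant multiples of $n^{2/3}$, with no logarithmic factors. We also prove that the complexity changes sign at $k=(3/2+o(1))\,n/\ln n$.

## 1. Introduction

In minimum description length model selection, a model class pays for its flexibility through its parametric complexity. This is the logarithm of the sum of the maximized likelihoods of all possible data sets. Dividing the maximized likelihood by that sum gives the NML distribution, which has the smallest worst-case excess code length [1].

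For the multinomial model class with $k$ outcomes, the sum can be computed in linear time [2]. Luosto, Kontkanen and Luosto [3] restricted the data so that every outcome occurs, as is natural in clustering. They proved that the restricted sum $C_1(k,n)$ is maximized at $k=\lfloor n/4\rfloor+1$ or $k=\lceil n/4\rceil+1$. To encode a clustering, they multiply the NML probability of one labelling by $k!$. A code of the same kind appears in [4].

In that construction, each labelling gets its own parameter vector. The NML of the clustering itself is obtained by first summing over the labellings and then maximizing. We call its normalizing sum $D(k,n)$, and ask which $k$ maximizes it.

Unlabelled clusterings are known as *patterns* in universal compression, where their NML goes back to [5]. For an unrestricted alphabet, the parametric complexity was bounded between the orders $n^{1/3}$ and $n^{1/2}$ in [6]. Its order was later found to be $n^{1/3}$ up to logarithmic factors [7, 8]. The effect of the alphabet size was studied in [9]. These works allow unused symbols, so the complexity is monotone in the alphabet size. As far as we know, the maximum point of $D(k,n)$ has not been studied. To locate it, we compare values of $\ln D(k,n)$ with an error of only $O(\ln n)$.

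Several of our tools have earlier sources. Poisson sampling and the grouping of means on a square-root scale come from [7, 8]. Matrix scaling and low rank were applied to pattern likelihoods in [10]. Our permanent inequality adapts one of Han and Niles-Weed [11], and related spectral estimates appear in [12]. The link between NML sums and volumes of convex sets was developed for Gaussian models in [13].

Section 2 defines $D(k,n)$, and Section 3 compares it with $C_1(k,n)$. Section 4 gives inequalities that take the place of a recurrence relation. We locate the maximum point in Section 5 and the change of sign in Section 6. Section 7 is a short discussion.

## 2. The NML of an unlabelled clustering

Draw $n$ labels independently from a distribution $\theta=(\theta_1,\dots,\theta_k)$, and keep only the partition of $\{1,\dots,n\}$ into classes of equal labels. A partition $\pi$ with exactly $k$ clusters, of sizes $n_1,\dots,n_k$, has probability

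$$P(\pi;\theta)=\sum_{\sigma}\prod_{l=1}^k\theta_{\sigma(l)}^{\,n_l},\tag{1}$$

where $\sigma$ runs over the permutations of $\{1,\dots,k\}$. The NML probability of $\pi$ is $\max_\theta P(\pi;\theta)/D(k,n)$, where

$$D(k,n)=\sum_{\pi\text{ with }k\text{ clusters}}\max_\theta P(\pi;\theta).$$

We rewrite this sum with Poisson variables. For a vector $u=(u_1,u_2,\dots)$, let $|u|=\sum_i u_i$ and $\|u\|=\sum_i iu_i$. A *profile* is a finitely supported vector $\varphi$ of non-negative integers. It has $\varphi_i$ parts equal to $i$, and its size is $\|\varphi\|$. The profile with the single part $i$ is $e_i$.

Let $p_\lambda(i)=e^{-\lambda}\lambda^i/i!$. We also regard $p_\lambda$ as the measure on profiles with mass $p_\lambda(i)$ at $e_i$ for $i\ge1$. Its total mass is then $1-e^{-\lambda}$. For a finite list $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ of means, define by convolution

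$$P_{\boldsymbol\lambda}=p_{\lambda_1}*\dots*p_{\lambda_k},\qquad M(\varphi)=\sup_{\boldsymbol\lambda}P_{\boldsymbol\lambda}(\varphi).$$

Only lists of length $|\varphi|$ matter in the supremum. If $\varphi$ has parts $n_1,\dots,n_k$, then

$$P_{\boldsymbol\lambda}(\varphi)=\frac{\operatorname{per}\big(p_{\lambda_j}(n_l)\big)_{j,l}}{\prod_i\varphi_i!},\tag{2}$$

where per denotes the permanent.

Put $s=\sum_j\lambda_j$ and $n=\|\varphi\|$. Then (2) equals $p_s(n)$ times the total probability, under $\theta=\boldsymbol\lambda/s$, of the partitions with profile $\varphi$. A maximizing list therefore has sum $n$, and

$$E(k,n):=\sum_{|\varphi|=k,\ \|\varphi\|=n}M(\varphi)=p_n(n)\,D(k,n).\tag{3}$$

All entries of a maximizing list are at least 1, because $p_\lambda(i)$ is strictly increasing in $\lambda\in[0,1]$ for $i\ge1$.

We use Stirling's and Chernoff's bounds in the forms

$$p_i(i)\ge\frac1{3\sqrt i},\qquad \Pr\big(|\sqrt X-\sqrt\lambda|\ge t\big)\le2e^{-t^2}\quad\text{for }X\sim\text{Poisson}(\lambda).\tag{4}$$

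Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is sufficiently large. Inequalities between vectors or measures hold pointwise.

## 3. Comparison of the two variants of the clustering NML

The two codes already differ when $n=4$ and $k=2$. For all seven clusterings, the maximum of (1) is $1/8$, so the NML distribution is uniform. The code of [3] gives probability $4/39$ to a clustering with sizes $(2,2)$ and $9/52$ to one with sizes $(3,1)$.

In general, each of the $k!$ terms of (1) has the maximum $\prod_l(n_l/n)^{n_l}$. The sum of this product over all labelled clusterings is $C_1(k,n)$. Hence

$$C_1(k,n)/k!\le D(k,n)\le C_1(k,n).$$

Lemma 3 of [3] states that

$$\sqrt{n/k}-1<\frac{C_1(k+1,n)}{C_1(k,n)}<\sqrt{n/(k-1)}-1\qquad(2\le k\le n-3).$$

Thus the lower bound peaks at $k\sim n^{1/3}$ and the upper bound at $k\sim n/4$. We shall see that neither gives the right exponent for $D(k,n)$.

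## 4. Recurrence inequalities for the normalizing sum

For real $x$, let $Z(x)=\sum_{\|\varphi\|\le x}M(\varphi)$. In particular, $Z(0)=1$ and $Z(x)=0$ for $x<0$. The next theorem says that, on average, each further data point increases $\ln Z(x)$ by an amount of order $x^{-2/3}$.

**Theorem 1.** *For all large $x$ and $n$, and all $h\ge0$:*

*a)* $Z(x-h)\le Ce^{-chx^{-2/3}}Z(x)$.

*b)* $Z(x+h)\le Ce^{Chx^{-2/3}}Z(x)$ *and* $Z(x)\le e^{Cx^{1/3}}$.

*c)* $Z(n)\le n^3\max_kE(k,n)$.

We first bound the contribution of means that are close to one another.

**Lemma 1.** *Let $z_0\ge0$ and $m\ge1$. With the supremum over lists of $m$ means whose square roots lie in $[z_0,z_0+1]$,*

$$\sum_\varphi\sup_{\boldsymbol\lambda}P_{\boldsymbol\lambda}(\varphi)\le\exp\big(C\ln^2(2m)\big).$$

**Proof.** For complex $z$ we have $\sum_{i\ge0}|p_{z^2}(i)|=e^{2(\operatorname{Im}z)^2}$. Write $p_{z^2}(i)=\sum_ja_j(i)(z-z_0)^j$. Cauchy's formula on a circle of radius 2 gives $\sum_i|a_j(i)|\le e^82^{-j}$. For $z\in[z_0,z_0+1]$,

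$$p_{z^2}\le\sum_{j<r}a_j(z-z_0)^j+\sum_{j\ge r}|a_j|.$$

For a suitable $r=O(\ln 2m)$, the right-hand side has total mass at most $1+1/m$. It also belongs to a fixed space of dimension at most $r+1$. The convolutions of $m$ such majorants are therefore non-negative, have mass at most $e$, and span a space of dimension $d\le(m+1)^r$.

Choose $d$ of these convolutions whose determinant, in absolute value, is at least half of the supremum over all choices. By Cramer's rule, every other one is a linear combination of them with coefficients in $[-2,2]$. The sum in the lemma is thus at most $2ed$. ∎

**Proof of Theorem 1.** Appending the mean $i$ to a list shows that

$$M(\varphi+e_i)\ge M(\varphi)/(3\sqrt i).\tag{5}$$

a) Let $H=\lceil10x^{2/3}\rceil$ and $x'\le x$. Add a part $i\in(H,2H]$ to each profile of size at most $x'-2H$. Each resulting profile arises at most $x/H$ times, so

$$\frac xH\,Z(x')\ge\frac H{3\sqrt{2H}}\,Z(x'-2H).$$

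Hence $Z(x'-2H)\le Z(x')/2$, and we iterate.

b) Fix a maximizing list for each profile of size at most $x$. Let $m_b$ count its entries with $\lfloor\sqrt\lambda\rfloor=b$, and call $b$ *occupied* if $m_b>0$. Occupied indices are positive, and $\sum_bb^2m_b\le x$. Put $J=\delta x^{1/3}$ for a small constant $\delta$.

Consider first the profiles with at most $J$ occupied indices. By Lemma 1, those with a given sequence $(m_b)$ contribute at most

$$\prod_{b\text{ occupied}}\frac{\exp(Cm_b^{1/4})}{2m_b^2}$$

to $Z(x)$. Hölder's inequality gives

$$\sum_b m_b^{1/4}\le x^{1/4}\Big(\sum_{1\le b\le J}b^{-2/3}\Big)^{3/4}\le3\delta^{1/4}x^{1/3}.$$

With $s=\delta x^{-2/3}$, the number of possible sets of occupied indices is at most

$$\delta^{-J}e^{sx}\prod_{b\ge1}(1+\delta e^{-sb^2})\le\exp\big((\delta\ln(1/\delta)+\delta+\sqrt\delta)\,x^{1/3}\big).$$

We have $\sum_m1/(2m^2)<1$, and part a) with $h=x$ gives $Z(x)\ge ce^{cx^{1/3}}$. For small enough $\delta$, these profiles therefore contribute at most $Z(x)/2$.

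Every other profile has at least $J/4$ occupied indices in the interval $(J/2,\,2\delta^{-1/2}x^{1/3}]$. For each such index $b$, removing one entry from the list gives

$$M(\varphi)\le\sum_i p^*_b(i)M(\varphi-e_i),\qquad p_b^*(i)=\sup_{\sqrt\lambda\in[b,b+1]}p_\lambda(i),$$

where $M$ is zero outside the set of profiles. Lemma 1 gives $\sum_ip_b^*(i)\le C$, and (4) gives $\sum_{i\le b^2/2}p_b^*(i)=o(1)$. Summing over profiles and indices, we obtain

$$\frac J8\,Z(x)\le2\delta^{-1/2}x^{1/3}\big(CZ(x-J^2/8)+o(1)Z(x)\big).$$

Thus $Z(x)\le CZ(x-cx^{2/3})$ for all large $x$. Iteration gives both claims. For the second, note that each step lowers $x^{1/3}$ by at least $c/3$.

c) Complete each profile of size less than $n$ to size $n$ by adding one part. Each result arises at most $n$ times, so (5) gives $Z(n)\le(1+3n^{3/2})\sum_kE(k,n)$. ∎

## 5. Maximum point of $D(k,n)$ with a fixed $n$

**Theorem 2.** *There are constants $c,C>0$ such that, for all large $n$ and all $1\le k\le n$, with $t=k/n^{2/3}$,*

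$$\frac{D(k,n)}{\max_jD(j,n)}\le\begin{cases}n^{C-ct}&\text{if }t\ge1,\\[2pt] n^{C-\ln(1/t)}&\text{if }t\le1.\end{cases}$$

*In particular, every maximum point of $D(\cdot,n)$ lies between two positive constant multiples of $n^{2/3}$.*

For large $k$, we show that clusters can be removed at a polynomial cost, which frees data points. For small $k$, we show that multiplying the clusters of size about $\ln n$ gains more than the additional data points cost. Both arguments need a model in which the number of clusters can be scaled.

### 5.1. A continuous number of clusters

Let $L=\frac14\ln n$, $Y=72L$ and $r=\lceil8Y\rceil$. For $b=0,1,\dots$, define a *window* of means and a corresponding set of cluster sizes:

$$W_b=[b^2L,(b+1)^2L),\qquad I_b=\{i\ge1:|\sqrt i-b\sqrt L|\le5\sqrt L\}.$$

Suppose that $b\ge1$, $\lambda\in W_b$ and $i\in I_b$. Then

$$p_\lambda(i)=\alpha(\lambda)\beta(i)e^{x(\lambda)y(i)}\tag{6}$$

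with positive functions $\alpha,\beta$, where

$$x(\lambda)=\frac b2\ln\frac\lambda{b^2L}\in[0,1],\qquad y(i)=\frac2b(i-\min I_b)\in[0,Y].$$

Define $q_\lambda(i)$ by replacing the exponential in (6) with the first $r$ terms of its series, and put $q_\lambda(i)=0$ outside $I_b$. On $I_b$, the relative error is at most $Y^r/r!\le n^{-4}$. The vectors $q_\lambda$ with $\lambda\in W_b$ span a space of dimension at most $r$.

For $\lambda\in W_0$, let $q_\lambda$ be the restriction of $p_\lambda$ to $I_0$. In all cases, (4) gives

$$0\le q_\lambda\le p_\lambda,\qquad\sum_{i\ge1}\big(p_\lambda(i)-q_\lambda(i)\big)\le3n^{-4}.\tag{7}$$

Let $\bar P_{\boldsymbol\lambda}=q_{\lambda_1}*\dots*q_{\lambda_k}$ and

$$\bar E(k)=\sum_{\|\varphi\|\le n}\sup_{\boldsymbol\lambda}\bar P_{\boldsymbol\lambda}(\varphi),$$

with the supremum over lists of length $k$ and sum at most $n$. Clearly $\bar E(k)\le Z(n)$. On $\{e_1,\dots,e_n\}$, every $p_\lambda-q_\lambda$ is bounded by one fixed measure of total mass $3n^{-3}$. Expanding the convolution gives

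$$E(k,n)\le\sum_{j=0}^k\binom kj(3n^{-3})^j\bar E(k-j)\le\sum_{j=0}^kn^{-j}\bar E(k-j).\tag{8}$$

For a finitely supported vector $u\ge0$, let $\Pi_u$ be the law of a profile with independent Poisson$(u_i)$ coordinates. For a finitely supported measure $\nu$ on the means, with total mass $|\nu|$, put

$$u(\nu)=\int q_\lambda\,d\nu(\lambda),\qquad Q_\nu=e^{|u(\nu)|-|\nu|}\,\Pi_{u(\nu)}.$$

Then $Q_\nu$ is the average of $\bar P_{\boldsymbol\mu}$ when the list $\boldsymbol\mu$ is a Poisson process with intensity $\nu$. Consequently, for every list $\boldsymbol\rho$,

$$Q_\nu*\bar P_{\boldsymbol\rho}\le M.\tag{9}$$

The next lemma shows that passing from a list to a Poisson process loses only a polynomial factor.

**Lemma 2.** *Let $b\ge1$, and let $\nu$ be the counting measure of a list $\boldsymbol\lambda$ of $m\le n$ means in $W_b$. Then $\bar P_{\boldsymbol\lambda}\le n^CQ_\nu$.*

**Proof.** We may assume $m\ge1$ and consider a profile with parts $n_1,\dots,n_m\in I_b$. Replacing $q$ by $p$ changes either side by a factor of at most $(1-n^{-4})^{-n}\le2$. By (2), it suffices to prove

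$$\operatorname{per}A\le n^Ce^{-m}\prod_l\sum_jA_{jl},\qquad A_{jl}=p_{\lambda_j}(n_l).$$

By Sinkhorn's theorem [14], $A_{jl}=s_jS_{jl}t_l$ with positive $s_j,t_l$ and a doubly stochastic matrix $S$. The weighted arithmetic–geometric mean inequality gives $\prod_l\sum_jA_{jl}\ge\prod_js_j\prod_lt_l$. It remains to show that $\operatorname{per}S\le n^Ce^{-m}$.

Take a singular value decomposition $S=O_1\Delta O_2^T$, with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. Let $z$ be a standard complex Gaussian vector. Wick's formula and the arithmetic–geometric mean inequality yield

$$\operatorname{per}S=\mathbb E\prod_j(O_1\Delta^{1/2}z)_j\,\overline{(O_2\Delta^{1/2}z)_j}\le\frac1{m^m}\,\mathbb E\Big(\sum_j\sigma_j|z_j|^2\Big)^m\le\frac{m!}{m^m}\prod_{j\ge2}\frac1{1-\sigma_j}.\tag{10}$$

The last step holds because the expectation is $m!$ times the sum of all monomials of degree $m$ in the $\sigma_j$.

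The matrix $S$ is entrywise within relative error $n^{-4}$ of a matrix of rank at most $r$. Hence $\sigma_j\le n^{-4}$ for $j>r$.

To bound the other singular values, write $x_j=x(\lambda_j)$ and $y_l=y(n_l)$. By (6), row $j$ of $S$ is a probability distribution proportional to $\gamma_le^{x_jy_l}$, with $\gamma_l$ independent of $j$. Its mean $\mu_j=\sum_lS_{jl}y_l$ is non-decreasing in $x_j$. The two Kullback–Leibler divergences between rows $j$ and $j'$ add up to $(x_j-x_{j'})(\mu_j-\mu_{j'})$.

For $1\le g<m$, divide $[0,2]$ into $g$ equal intervals, and group the rows by the interval containing $x_j+\mu_j/Y$. Within a group, all divergences are at most $Y/g^2$. The Bretagnolle–Huber inequality [15, Lemma 2.6] then gives

$$\sum_l\min(S_{jl},S_{j'l})\ge\tfrac12e^{-Y/g^2}.$$

Let $f\in\mathbb R^m$ sum to zero on each group, and put $\mathcal E_j=\sum_lS_{jl}\big(f_j-(S^Tf)_l\big)^2$. For $j,j'$ in the same group,

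$$\mathcal E_j+\mathcal E_{j'}\ge\tfrac14e^{-Y/g^2}(f_j-f_{j'})^2.$$

Averaging over the pairs within each group, we get

$$\|f\|_2^2-\|S^Tf\|_2^2=\sum_j\mathcal E_j\ge\tfrac14e^{-Y/g^2}\|f\|_2^2.$$

These vectors $f$ form a space of codimension at most $g$. The min–max principle therefore gives $1-\sigma_{g+1}\ge\frac18e^{-Y/g^2}$. The product in (10) is thus at most $2\cdot8^re^{2Y}\le n^C$. Finally, $m!/m^m\le e\sqrt m\,e^{-m}$. ∎

**Lemma 3.** *Let $b\ge1$ and $m\in\{0,\dots,n\}$. The set $\{u(\nu):\nu\text{ is supported on }W_b,\ |\nu|=m\}$ is a union of at most $n^C$ convex sets, called cells, such that any $u,u'$ in the same cell satisfy $u\le2u'$ and $|u|\le|u'|+1$.*

**Proof.** Assume $m\ge1$. The function

$$f_\nu(y)=\ln\int\alpha(\lambda)e^{x(\lambda)y}\,d\nu(\lambda)$$

is non-decreasing and 1-Lipschitz. Classify $\nu$ by $\lfloor|u(\nu)|\rfloor$ and by the integers $\lfloor20(f_\nu(j/20)-f_\nu(0))\rfloor$ for $0\le j\le20Y$. Consecutive integers in this sequence differ by 0 or 1, so there are at most $(n+1)2^{20Y}$ classes.

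Within a class, the functions $f_\nu-f_\nu(0)$ differ by at most $0.1$ on $[0,Y]$. The ratios $u_i/u_i'$ for $i\in I_b$ therefore agree up to a factor $e^{0.2}+o(1)$. Their weighted average $|u|/|u'|$ is $1+o(1)$ by (7), so all of them are at most 2. Take the convex hulls of the classes as cells. ∎

### 5.2. Too many clusters

**Lemma 4.** *For $0\le k\le n$, we have $\bar E(k)\le n^{C-ckn^{-2/3}}Z(n)$.*

**Proof.** We may assume $k\ge n^{2/3}$. A list with sum at most $n$ has at most $\sqrt n\le k/10$ entries above $\sqrt n$. Since $\sum_{b\ge0}1/(2(b+1)^2)<0.9$, some window with $b^2L\le\sqrt n$ contains at least

$$m=\big\lceil k/(2(b+1)^2)\big\rceil$$

entries. It therefore suffices to prove the bound, for each such $b$, for

$$T_b=\sum_{\|\varphi\|\le n}\ \sup_{\boldsymbol\lambda\in W_b^m,\ \boldsymbol\rho}(\bar P_{\boldsymbol\lambda}*\bar P_{\boldsymbol\rho})(\varphi).$$

If $b=0$, then $\bar P_{\boldsymbol\lambda}$ has mass at most $(1-n^{-1/4})^m$ and is supported on a fixed set of at most $(n+1)^{25L}$ profiles. Hence

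$$T_0\le(n+1)^{25L}e^{-kn^{-1/4}/2}Z(n),$$

which is sufficient.

For $b\ge1$, we use a standard covering fact: a bounded convex set $\mathcal C$ of dimension $d$ is covered by $18^d$ translates of $\frac14\mathcal C$. Indeed, averaging over $z\in\mathcal C$ gives a point for which $\mathcal C_0=(\mathcal C-z)\cap(z-\mathcal C)$ has volume at least $2^{-d}\operatorname{vol}\mathcal C$. Take a maximal family of disjoint translates of $\frac18\mathcal C_0$ centred in $\mathcal C$. They lie in a translate of $\frac98\mathcal C$, so there are at most $18^d$ of them. Their doubles cover $\mathcal C$.

Apply this to the cells of Lemma 3, which have dimension at most $r$. Let $\nu$ be the counting measure of $\boldsymbol\lambda$, and let $u=u(\nu)$. We can write

$$u=v+\tfrac14u',$$

where $u'=u(\nu')$ is in the same cell as $u$, $|\nu'|=m$, and $v$ belongs to a fixed set of at most $n^C$ vectors. Lemma 3 gives $v\ge u/2$ and $|v|\le\frac34m+1$. Consequently,

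$$Q_\nu=e^{|v|-3m/4}\,\Pi_v*Q_{\nu'/4}\le e\,\Pi_v*Q_{\nu'/4}.$$

By Lemma 2, (9) and Theorem 1a,

$$T_b\le n^C\max_v\sum_\psi\Pi_v(\psi)Z(n-\|\psi\|)\le n^CZ(n)\max_v\exp\Big(-\sum_iv_i\big(1-e^{-cin^{-2/3}}\big)\Big).$$

The maxima are over the vectors $v$ that occur above.

All $i\in I_b$ satisfy $i\le36\sqrt n$, so the last sum is at least $c\|v\|n^{-2/3}$. By (4) and (7), $\|q_\lambda\|\ge\lambda/4$ for $\lambda\ge L$. Hence

$$\|v\|\ge\|u\|/2\ge mb^2L/8\ge kL/64,$$

which proves the lemma. ∎

### 5.3. Too few clusters

Put $\kappa=n^{2/3}$ and $d_0=20r$. Let $b_0\ge20$ be an integer constant, to be fixed in Lemma 5. Call the windows with $b_0\le b<2b_0$ *inner*, and the ten nearest windows on each side *border* windows.

Let $I$ be the union of the sets $I_b$ of the inner windows, and let $N=O(\ln n)$ be its cardinality. Means outside the inner and border windows have $q_\lambda=0$ on $I$. The vectors $q_\lambda$ of the border means span a space of dimension at most $d_0$. It is essential that $d_0$ does not depend on $b_0$.

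Define

$$\mathcal V_s=\{u(\nu):\nu\text{ is supported on the inner windows},\ |\nu|\le s\}\subset\mathbb R^I.$$

For a bounded convex set $\mathcal V$ and a box $\mathcal B$ in $\mathbb R^I$, write

$$\mathcal N(\mathcal V,\mathcal B)=\operatorname{vol}(\mathcal V+\mathcal B)/\operatorname{vol}\mathcal B.$$

**Lemma 5.** *The constant $b_0$ can be chosen so that $\mathcal N(\mathcal V_\kappa,\mathcal B_0)\ge n^{6d_0}$, where $\mathcal B_0=[-2n^{1/3},2n^{1/3}]^I$.*

**Proof.** Let $d=48d_0$, $\Lambda=\lceil b_0^2L\rceil$ and $h=10b_0$. For $0\le j<d$, put

$$\lambda_j=\Lambda e^{jh/\Lambda},\qquad i_j=\Lambda+jh.$$

We have $\eta:=dh/\Lambda=O(1/b_0)$. For large $b_0$, all $\lambda_j$ are therefore inner and all $i_j$ belong to $I$. With $\tau=h^2/\Lambda$, Vandermonde's formula gives

$$\det\big(p_{\lambda_j}(i_l)\big)=\prod_jp_{\lambda_j}(i_j)\prod_{j'<j}\big(1-e^{-\tau(j-j')}\big).$$

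Comparison with an integral shows that

$$\prod_{j\ge1}(1-e^{-\tau j})\ge e^{-\pi^2/(6\tau)}\ge n^{-1/200}.$$

Moreover, $0\le\lambda_j-i_j\le\Lambda\eta^2$, so

$$p_{\lambda_j}(i_j)\ge p_{i_j}(i_j)\,e^{-(\lambda_j-i_j)^2/(2i_j)}\ge e^{-\Lambda\eta^4}/(3\sqrt{i_j}).$$

Since $\Lambda\eta^4=O(L/b_0^2)$, we can fix $b_0$ so that this is at least $n^{-1/200}$. The determinant is then at least $n^{-d/100}$.

All singular values of this matrix are at most $d$, so at least $d/2$ of them are at least $n^{-0.03}$. By (7), replacing $p$ with $q$ changes them by at most $3dn^{-4}$. Including the other coordinates of $I$ does not decrease them.

Now $\mathcal V_\kappa$ contains $\sum_jw_jq_{\lambda_j}$ whenever $0\le w_j\le\kappa/d$. It therefore contains a Euclidean ball of dimension $d/2$ and radius $\kappa n^{-0.03}/(4d)$. This ball has at least $(n^{1/4})^{d/2}=n^{6d_0}$ points at mutual distances greater than $4n^{1/3}\sqrt N$. The translates of $\mathcal B_0$ by these points are disjoint. ∎

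**Lemma 6.** *If $1\le k\le\kappa$ and $0\le k'\le k$, then $\bar E(k')\le n^C(k/\kappa)^{d_0}Z(n)$.*

**Proof.** *Reduction to the coordinates in $I$.* Split a list of length $k'$ into its inner entries, its border entries and the remaining list $\boldsymbol\rho$. Let $v$ and $u$ be the sums of $q_\lambda$ over the inner and border entries, respectively. Applying Lemma 2 to $b_0+20$ windows gives

$$\bar P_{\boldsymbol\lambda}\le n^C\,\Pi_{v+u}*\bar P_{\boldsymbol\rho}.$$

Form Minkowski sums of cells from Lemma 3, with one cell for each window. Then $(v,u)$ belongs to one of at most $n^C$ products $\mathcal V\times\mathcal U$ with these properties:

- The set $\mathcal V\subset\mathcal V_k$ is convex.
- The elements of $\mathcal U$ come from measures of mass at most $k$ on the border windows.
- Any two elements of $\mathcal V$, or of $\mathcal U$, agree coordinatewise up to a factor of 2.

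Fix such a product, and let $\mathcal A$ consist of the restrictions of the elements of $\mathcal U$ to $I$. It lies in a space of dimension at most $d_0$.

Write profiles as $\psi+\chi$, where $\psi$ is supported on $I$ and $\chi$ vanishes on $I$. For $a\in\mathcal A$, put

$$g_\chi(a)=\sup\,(\Pi_{u-a}*\bar P_{\boldsymbol\rho})(\chi).$$

The supremum is over $u\in\mathcal U$ with restriction $a$, and over lists $\boldsymbol\rho$ without inner or border entries. For $\mathcal V'\subset\mathcal V_\kappa$, define

$$\Gamma_\chi(\mathcal V')=\sum_{|\psi|\le3\kappa}\ \sup_{a\in\mathcal A,\ v\in\mathcal V'}g_\chi(a)\,\Pi_{a+v}(\psi).$$

The fixed product contributes at most $n^C\sum_{\|\chi\|\le n}\Gamma_\chi(\mathcal V)$ to $\bar E(k')$.

For inner and border means, (7) gives $|q_\lambda|\ge1-4n^{-4}$. Hence $\Pi_{u(\nu)}\le2Q_\nu$ for measures $\nu$ of mass at most $2\kappa$ on these windows. By (9), each term of $\Gamma_\chi(\mathcal V_\kappa)$ is at most $2M(\psi+\chi)$. Since $\max I=O(\ln n)$, Theorem 1b gives

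$$\sum_{\|\chi\|\le n}\Gamma_\chi(\mathcal V_\kappa)\le2Z(n+3\kappa\max I)\le n^CZ(n).$$

Put $G=\kappa/k$, fix $\chi$, and drop it from the notation. It remains to prove

$$\Gamma(\mathcal V)\le n^CG^{-d_0}\,\Gamma(\mathcal V_\kappa).\tag{11}$$

*A comparison of volumes.* Choose $w\in\mathcal A+\mathcal V$, and let

$$\mathcal B=\prod_{i\in I}\big[-\sqrt{1+w_i},\sqrt{1+w_i}\,\big],\qquad\mathcal T=\mathcal V-\mathcal V+2\mathcal B.$$

Suppose that a convex set $\mathcal V'\subset\mathcal V_\kappa$, a box $\mathcal B'=\prod_i[-s_i,s_i]$ and a number $R\ge1$ satisfy

$$\sqrt{1+z_i}\le s_i\ \text{ for all }z\in\mathcal A+\mathcal V'\text{ and }i\in I,\qquad\mathcal V'-\mathcal V'+4\mathcal B'\subset R\mathcal T.\tag{12}$$

We claim that

$$\Gamma(\mathcal V)\le n^CR^{d_0}\,\frac{\mathcal N(\mathcal V,\mathcal B)}{\mathcal N(\mathcal V',\mathcal B')}\,\Gamma(\mathcal V').\tag{13}$$

Choose $a_1,a_2,\ldots\in\mathcal A$ successively, each outside the sets $a_j+R\mathcal T$ of its predecessors. At each step, choose a point where $g$ is at least half of its supremum over the available points. The process ends because $\mathcal A$ is bounded. Every $a\in\mathcal A$ then lies in some $a_j+R\mathcal T$ with $g(a)\le2g(a_j)$.

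By the dimension bound, $\mathcal A\cap(a_j+R\mathcal T)$ is covered by at most $(3R)^{d_0}$ translates of $\mathcal T$. The number of translates of $2\mathcal B$ needed to cover $\mathcal T+\mathcal V$ is at most

$$\frac{\operatorname{vol}(\mathcal T+\mathcal V+\mathcal B)}{\operatorname{vol}\mathcal B}\le\frac{\operatorname{vol}(2\mathcal T)}{\operatorname{vol}\mathcal B}\le8^N\mathcal N(\mathcal V,\mathcal B).$$

Here we used the Rogers–Shephard inequality $\operatorname{vol}(K-K)\le4^N\operatorname{vol}K$ for the convex set $K=\mathcal V+\mathcal B$ [16].

Every $z\in\mathcal A+\mathcal V$ satisfies $z\ge w/2$. Among such points in one translate of $2\mathcal B$, each $\sqrt{z_i}$ therefore ranges over an interval of length at most 4. Applying Lemma 1 with $m=1$ to each coordinate gives $\sum_\psi\sup_z\Pi_z(\psi)\le C^N$ for these points. Hence

$$\Gamma(\mathcal V)\le n^CR^{d_0}\,\mathcal N(\mathcal V,\mathcal B)\sum_jg(a_j).$$

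For the other direction, take a maximal set of points $v_l\in\mathcal V'$ whose differences lie outside $4\mathcal B'$. The sets $v_l+5\mathcal B'$ cover $\mathcal V'+\mathcal B'$, so there are at least $5^{-N}\mathcal N(\mathcal V',\mathcal B')$ such points. By (12), the boxes $a_j+v_l+2\mathcal B'$ are pairwise disjoint.

Let $z=a_j+v_l$. By Chebyshev's inequality, $\Pi_z$ gives probability at least $(3/4)^N$ to the profiles with $|\psi_i-z_i|\le2\sqrt{1+z_i}$ for all $i\in I$. These profiles lie in $z+2\mathcal B'$. They also satisfy $|\psi|\le3\kappa$, because $|z|\le2\kappa$. Thus

$$\Gamma(\mathcal V')\ge(3/20)^N\mathcal N(\mathcal V',\mathcal B')\sum_jg(a_j),$$

and (13) follows.

*The case $\mathcal N(\mathcal V,\mathcal B)<n^{4d_0}$.* Take $\mathcal V'=\mathcal V_\kappa$, $\mathcal B'=\mathcal B_0$ and $R=n$. Then (12) holds, and (13) and Lemma 5 give $\Gamma(\mathcal V)\le n^{C-d_0}\Gamma(\mathcal V_\kappa)$. This implies (11), since $G\le n$.

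*The case $\mathcal N(\mathcal V,\mathcal B)\ge n^{4d_0}$.* Take $\mathcal V'=G\mathcal V$, $\mathcal B'=\sqrt{2G}\,\mathcal B$ and $R=3G$. Since $a+Gv\le2Gw$ for $a\in\mathcal A$ and $v\in\mathcal V$, condition (12) holds.

By Minkowski's theorem on mixed volumes [16], $F(s)=\mathcal N(s\mathcal V,\mathcal B)$ is a polynomial in $s\ge0$ of degree at most $N$ with non-negative coefficients. Hence $\ln F(s)$ is convex in $\ln s$. We have $F(1)\ge n^{4d_0}$, and $F(1/n)\le2^N$ because $\mathcal V\subset n\mathcal B$. Therefore

$$\frac{F(\sqrt G)}{F(1)}\ge\Big(\frac{F(1)}{F(1/n)}\Big)^{\ln G/(2\ln n)}\ge2^{-N}G^{2d_0}.$$

It follows that

$$\mathcal N(\mathcal V',\mathcal B')=F(\sqrt{G/2})\ge4^{-N}G^{2d_0}\,\mathcal N(\mathcal V,\mathcal B).$$

Substituting this into (13) gives (11). ∎

**Proof of Theorem 2.** If $t\ge1$, then (8) and Lemma 4 give $E(k,n)\le n^{C-ct}Z(n)$. If $t\le1$, then (8) and Lemma 6 give

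$$E(k,n)\le n^Ct^{d_0}Z(n)\le n^{C-\ln(1/t)}Z(n),$$

since $d_0\ge\ln n$. Apply Theorem 1c and (3). At a maximum point the ratio in the theorem equals 1, so $e^{-C}\le t\le\max(1,C/c)$. ∎

## 6. The sign of the parametric complexity

Because the data are restricted, $\ln D(k,n)$ can be negative. The NML code of every clustering is then shorter than its maximum likelihood code.

**Theorem 3.** *Let $0<\epsilon<1$, and let $n$ be large enough in terms of $\epsilon$. Then $D(k,n)>1$ for $2\le k\le(\frac32-\epsilon)n/\ln n$, and $D(k,n)<1$ for $(\frac32+\epsilon)n/\ln n\le k\le n$.*

**Proof.** Suppose first that $2\le k\le\sqrt n$. Consider the uniform distribution, and the distribution with $\theta_1=3/4$ and all other probabilities equal. Under both, all labels occur with probability $1-o(1)$. With probability $1-o(1)$, the largest cluster has fewer than $5n/8$ points under the first and more under the second. Thus $D(k,n)\ge2-o(1)$.

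Next let $\sqrt n<k\le(\frac32-\epsilon)n/\ln n$. Put $H=\lfloor n^{2/3}\rfloor$ and $j=\lfloor\epsilon n^{1/3}/20\rfloor$. Take $k-j-1$ independent Poisson variables with mean $\frac23\ln n$. They are all positive with probability at least

$$(1-n^{-2/3})^k=e^{-o(n^{1/3})}.$$

Given this event, with probability $1-o(1)$ each is at most $\sqrt n$ and their sum is at most $(1-\epsilon/2)n$. To every such profile, add $j$ distinct parts from $(H,2H]$ and one part that brings the size to $n$. The last part exceeds $2H$, so the resulting profiles are distinct. By (5),

$$D(k,n)\ge E(k,n)\ge e^{-o(n^{1/3})}\binom Hj\frac{(3\sqrt{2H})^{-j}}{3\sqrt n}\ge4^je^{-o(n^{1/3})}>1.$$

Finally, let $k\ge(\frac32+\epsilon)n/\ln n$ and $k-\sqrt n\le k'\le k$. By Markov's inequality, there is $\eta=\eta(\epsilon)>0$ such that every list of length $k'$ and sum at most $n$ has at least $\eta k'$ entries not exceeding $(\frac23-\eta)\ln n$.

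These entries lie in $W_0\cup W_1$. The convolution of their measures $q_\lambda$ has mass at most $\exp(-\eta k'n^{\eta-2/3})$, and it is supported on a fixed set of at most $(n+1)^{36L}$ profiles. Hence $\bar E(k')\le\exp(-n^{1/3+\eta/2})Z(n)$. By (3), (8) and Theorem 1b,

$$D(k,n)\le6\sqrt n\,\Big(e^{-n^{1/3+\eta/2}}+n^{-\sqrt n}\Big)\,e^{Cn^{1/3}}=o(1).\qquad∎$$

## 7. Discussion

The proof suggests why no logarithm appears in the maximum point. A numerous group of clusters needs mean sizes of order at least $\ln n$, since otherwise too many of them are likely to be empty. By Theorem 1, $k$ such clusters use data points worth about $kn^{-2/3}\ln n$ nats. Their sizes reveal about $\ln n$ independent parameters, so doubling their number gains about $\ln n$ nats. The two logarithms cancel, and the balance is at $k\asymp n^{2/3}$.

Theorem 2 also describes the code that normalizes the maximized likelihoods over all $k$ at once. For every fixed $A$, this code gives probability at least $1-n^{-A}$ to a range $n^{2/3}/K\le k\le Kn^{2/3}$, where $K$ depends only on $A$.

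Our constants are large, and the results say little about small samples. We have not proved that $D(\cdot,n)$ is unimodal, or that its maximum point divided by $n^{2/3}$ converges. Nor do we know an efficient way to compute $D(k,n)$ exactly, so the code of [3] keeps its computational advantage.
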